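# Closed-Form Mixing Densities for Markov Chains on Three or More States: A Classification up to Rational Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinite mixtures of Markov chains are practical because a well-chosen mixing distribution gives the likelihood in closed form. We ask which distributions have this property. We consider discrete-time chains on $N\ge3$ states, with a fixed initial state and all transitions admissible, and mixing distributions that have a density. By closed form we mean that predictive probabilities are rational functions of the transition counts. We prove that, up to a rational factor, there are exactly two constructions. The first draws the rows of the transition matrix independently from Dirichlet trees. The second reweights such a matrix by a determinant and reverses time, which yields a conjugate family with dependent rows. As a corollary, every prior density for categorical data with at least three categories and a rational predictive rule is a rational multiple of a Dirichlet-tree density.

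## 1 INTRODUCTION

Populations of patients or customers are heterogeneous, and a single Markov chain rarely describes all of their trajectories. Maystre et al. [2022] give each trajectory its own transition matrix, with rows drawn independently from generalized Dirichlet distributions. The matrix can then be integrated out exactly. The likelihood is a product of gamma functions, and the probability of the next transition is a rational function of the past transition counts.

This convenience has a price. Because the rows are independent, a customer's behavior in one state says nothing about their behavior in another, whereas a finite mixture can capture such dependence. One would like a richer mixing distribution that keeps the closed form.

There is reason to hope for one. A trajectory leaves each state as often as it enters it, except at its endpoints, so an integral over transition matrices only needs to be tractable for special exponents. Edge-reinforced random walks exploit this for reversible chains [Diaconis and Rolles, 2006]. We determine what can be done for unrestricted chains.

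### 1.1 OUR CONTRIBUTION

We work in discrete time, with $N\ge3$ states, a fixed initial state and all transitions admissible. We first construct a conjugate family with dependent rows, which we call *backward* (Section 3). Its likelihood is a product of gamma functions and a ratio of determinants.

Our main result is that there is no third construction (Section 4). Every closed-form mixing density is a rational multiple of either a product of Dirichlet-tree densities or a backward density, and the corresponding statement holds for the likelihood. Nothing is assumed about which counts a prediction uses, about degrees, or about independence. In particular, up to rational factors, the $2N(N-1)$ parameters of Maystre et al. are the most that a closed form allows.

**A Note on Terminology.** We formalize "closed form" as *rational* (Definition 1). This covers every likelihood that is a product of exponentials, a rational function, and ratios of gamma functions of integer combinations of the counts plus constants. It does not cover every likelihood that can be computed efficiently.

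## 2 RELATED WORK

**Conjugate Distributions on the Simplex.** The generalized Dirichlet distribution [Connor and Mosimann, 1969] is a special case of the Dirichlet tree [Dennis, 1991, Minka, 1999]. The moments of both are known to be products of gamma functions. We prove a converse.

**Predictive Characterizations.** Johnson's sufficientness postulate characterizes the Dirichlet distribution by restricting the counts on which a prediction may depend [Zabell, 1982]. Zabell [1995] and Diaconis and Rolles [2006] give versions for Markov chains, and Fortini and Petrone [2017] characterize the predictive rules that define mixtures of Markov chains. We allow a prediction to depend on all counts and restrict only its algebraic form.

**Reinforcement and Time Reversal.** Diaconis and Rolles [2006] and Bacallado et al. [2021] study closed-form priors with dependent rows for chains that satisfy a reversibility constraint. Sabot [2011] shows that reversing time preserves independent Dirichlet rows when their parameters form a circulation. Our backward family builds on this idea, and a determinantal weight removes the condition on the parameters. We are not aware of earlier uses of this family.

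**Hypergeometric Terms.** Our proof starts from the Ore–Sato theorem [Sato, 1990, Abramov and Petkovšek, 2002], which writes a function with rational shift ratios as a gamma product. Huh [2014] gives a related product formula for rational maximum-likelihood estimators. Our task is to decide which gamma products can be likelihoods. We examine extreme poles of a recurrence, an idea familiar from Abramov [1989]. One step has the same conclusion as the description of Boolean linear functions on permutations by Ellis et al. [2011].

## 3 STATISTICAL MODELS

We introduce notation in Section 3.1 and present the two families in Sections 3.2 and 3.3.

### 3.1 PRELIMINARIES

Sequences take values in $[N]$ and start in a fixed state $o$. A *mixing distribution* $\mu$ is a probability distribution on $N\times N$ stochastic matrices that has a Lebesgue density. A sequence $s$ with transition counts $K=[k_{ij}]$ has likelihood

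$$p_\mu(s)=\int\Theta^K\,\mu(d\Theta),\qquad \Theta^K=\prod_{i,j}\theta_{ij}^{k_{ij}}.$$

Let $\delta_v$ be the $v$th unit vector. If $s$ ends in $v$, then $K$ lies in the affine space $Z_v$ of matrices whose row sums minus column sums equal $\delta_o-\delta_v$.

We say that a quantity $q(s)$ is *rational in the counts* if, for each $v$, there are polynomials $P_v$ and $Q_v\not\equiv0$ on $Z_v$ with $Q_v(K)q(s)=P_v(K)$ for all $s$ ending in $v$. We write $sj$ for $s$ followed by state $j$.

**Definition 1.** A mixing distribution $\mu$ is *rational* if each predictive probability $p_\mu(sj)/p_\mu(s)$ is rational in the counts.

A positive stochastic matrix $\Theta$ has a stationary distribution $\pi$ and a time reversal $\Theta^*$, given by $\theta^*_{ij}=\pi_j\theta_{ji}/\pi_i$. Let $D_v(\Theta)$ be the determinant of $I-\Theta$ with row and column $v$ removed. Then $\pi_v\propto D_v(\Theta)$ and $D_v(\Theta^*)=D_v(\Theta)$. A set used as a subscript denotes a sum, as in $\theta_S=\sum_{j\in S}\theta_j$.

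### 3.2 FORWARD MODEL

A *tree* $\mathcal T$ is a family of nonempty proper subsets of $[N]$ that contains the singletons and whose members are pairwise nested or disjoint. Its root is $[N]$. Give each $S\in\mathcal T$ a parameter $\alpha_S>0$, and let $\beta_S$ be the sum of the parameters of the children of $S$.

The Dirichlet-tree distribution divides the mass of each node among its children by an independent Dirichlet draw. Its density is proportional to

$$\prod_j\theta_j^{\alpha_{\{j\}}-1}\prod_{S\in\mathcal T,\ |S|>1}\theta_S^{\alpha_S-\beta_S}. \tag{1}$$

With $(a)_k=\Gamma(a+k)/\Gamma(a)$, its moments are

$$\mathbf E[\theta^k]=\prod_{S\in\mathcal T}(\alpha_S)_{k_S}\Big/\prod_{S\in\mathcal T\cup\{[N]\},\ |S|>1}(\beta_S)_{k_S}. \tag{2}$$

A *forward* distribution has independent Dirichlet-tree rows, each with its own tree and parameters. It is rational by (2). The model of Maystre et al. is the case where each tree splits off one state at a time.

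### 3.3 BACKWARD MODEL

Let $\nu$ be a forward distribution. Draw $\Psi$ from the distribution proportional to $D_o(\Psi)\,\nu(d\Psi)$ and set $\Theta=\Psi^*$. We call the law of $\Theta$ a *backward* distribution.

For a sequence from $o$ to $v$, the stationary probabilities telescope:

$$\Theta^KD_o(\Psi)=\Psi^{K^\top}\frac{\pi_v}{\pi_o}D_o(\Psi)=\Psi^{K^\top}D_v(\Psi).$$

Let $\bar\Psi_K$ be the mean of $\nu$ after a Bayesian update with counts $K^\top$. The updated rows are independent, and a determinant is affine in each row. Therefore

$$p(s)=\mathbf E_\nu\big[\Psi^{K^\top}\big]\,\frac{D_v(\bar\Psi_K)}{D_o(\bar\Psi_0)}, \tag{3}$$

where the first factor is given by (2). Thus backward distributions are rational.

**Bayesian Update.** The posterior is again backward, with initial state $v$. A transition from $v$ to $j$ changes only row $j$ of $\bar\Psi_K$, and $D_j$ does not involve that row. By (3), the predictive probability is therefore $(\bar\Psi_K^*)_{vj}$. The model learns where the visits to each state come from, and it predicts by reversing that estimate.

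The resulting dependence between rows cannot be removed by a rational factor.

**Proposition 1.** *Let $N\ge3$. Suppose that, under $\nu$, the tree of some row $j$ contains a set $S\ne[N]\setminus\{j\}$ with $|S|>1$ and $\alpha_S-\beta_S\notin\mathbf Z$. Then the backward density is not a rational multiple of any density with independent rows.*

## 4 CLASSIFICATION

We now state the main result.

**Theorem 1.** *Let $N\ge3$, and let $\mu$ have a density on the set of all $N\times N$ stochastic matrices. Then $\mu$ is rational if and only if there is a forward or backward distribution $\tau$ such that $p_\mu(s)/p_\tau(s)$ is rational in the counts. In that case, $\tau$ can be chosen so that $d\mu/d\tau$ is also, almost everywhere, a rational function of $\Theta$.*

The rational factor cannot be omitted. Reweighting a forward distribution by any positive polynomial gives a rational distribution, by (2).

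**Number of Parameters.** Any tree can be refined to a binary tree by setting $\alpha_S=\beta_S$ at the new nodes, and a binary tree has $2(N-1)$ parameters. Up to rational factors, all rational mixing distributions therefore lie in finitely many families with $2N(N-1)$ parameters each.

**Shared Effects.** One might try to couple two states by multiplying a forward density by $(\theta_{13}+\theta_{23})^\gamma$, expressing a common propensity to move to state 3. The theorem implies that the result is not rational for any non-integer $\gamma>0$.

**Categorical Data.** The theorem also applies to ordinary exchangeable sequences.

**Corollary 1.** *Let $\rho$ be a density on the simplex with $N\ge3$ categories. If each $\mathbf E_\rho[\theta^{k+\delta_j}]/\mathbf E_\rho[\theta^k]$ is a rational function of $k\in\mathbf N^N$, then $\rho$ is a rational multiple of a Dirichlet-tree density.*

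Complete proofs are in the appendices. Appendix A turns the identity $\det(\Theta-I)=0$ into a recurrence for a gamma product. This recurrence treats rows and columns symmetrically, which explains why there are two families. Appendix B is the core of the argument. It shows that each gamma factor involves a sum of counts within one row or one column, that these sums form trees, and that the two orientations cannot be mixed. Appendix C returns to densities and likelihoods.

## 5 CONCLUSION

For discrete-time chains on at least three states with all transitions admissible, closed-form mixing densities come from Dirichlet trees, run either forward or backward in time, up to a rational factor. The backward family offers dependence between states with no additional parameters.

We have not determined exactly which rational factors are admissible. We also leave open sparse transition graphs and continuous time.

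## A FROM MIXTURES TO A RECURRENCE

Throughout, $N\ge3$. We write $\equiv$ for equality modulo $\mathbf Z$. *Generic* means outside a countable union of proper algebraic subsets. For a rational function $R$, let $R^{\rm top}$ be the ratio of the top-degree parts of its numerator and denominator.

A *circulation* is a matrix $z$ whose $i$th row sum $z_{i+}$ equals its $i$th column sum for all $i$. Let $\Lambda$ be the lattice of integer circulations, and let $|z|$ be the sum of the entries of $z$. The map $\zeta(\Theta)=[\pi_i\theta_{ij}]$ is a rational diffeomorphism from positive stochastic matrices onto positive circulations with $|z|=1$.

We use two classical results.

- **Carlson's theorem.** A holomorphic function of polynomial growth on a right half-plane that vanishes at the integers in it is zero.
- **Ore–Sato theorem.** Let $(h_d)_{d\in\Lambda}$ be nonzero rational functions on $\Lambda\otimes\mathbf C$ with $h_{d+d'}(z)=h_d(z)h_{d'}(z+d)$. Then $h_d(z)=G(z+d)/G(z)$ for a function $G=e^{\lambda}R\prod_k\Gamma(\ell_k+a_k)^{\epsilon_k}$. Here the product is finite, $\lambda$ is linear, $R$ is rational, the $\ell_k$ are integer linear forms, $a_k\in\mathbf C$ and $\epsilon_k=\pm1$. The same holds for any lattice.

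By the multiplication and reflection formulas, we can take the $\ell_k$ primitive and choose the sign of each. We call a pair $\pm\ell$ a *direction* and use one sign per direction.

**Arrays.** Consider an $N\times N$ grid of *cells*. An off-diagonal cell holds one *entry* $(i,j)$, and a diagonal cell holds two entries, $(i,i)$ and $(i,*)$. Let $\mathcal B$ be the set of entries. A *line* is a row or a column. Let $V\subset\mathbf C^{\mathcal B}$ be the space of arrays with all line sums zero. We identify circulations $z$ with arrays $x\in V$ through

$$x_{ij}=z_{ij},\qquad x_{i*}=-z_{i+}.$$

A *transversal* $M$ is a set with one entry in each line. It has a permutation sign $\operatorname{sgn}M$, an indicator vector $1_M$ and a monomial $x^M=\prod_{e\in M}x_e$. Let $M_*$ be the transversal of starred entries.

**Lemma 1.** *Let $\mu$ be rational, with density $f$ with respect to $\prod\theta_{ij}^{-1}d\Theta$. There is a function*

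$$F=R\prod_k\frac{\Gamma(\ell_k+a_k)}{\Gamma(\ell_k+b_k)}, \tag{4}$$

*with $R\ne0$ rational and the $\ell_k$ primitive, that has the following properties.*

*(a) On $V$, $\ \sum_M\operatorname{sgn}(M)\,x^MF(x+1_M-1_{M_*})=0$.*

*(b) For a generic positive circulation $z_0$ and almost every $\Theta$, there are $z_t\in z_0+\Lambda$ with $|z_t|\to\infty$, $z_t/|z_t|\to\zeta(\Theta)$ and $C F(z_t)\to f(\Theta)$. The constant $C\neq0$ depends only on $z_0$.*

*Proof.* The function $m(z)=\int\Theta^zd\mu$ is holomorphic and bounded on circulations with positive real part. Every positive integer circulation is the count matrix of a closed sequence from $o$, by Euler's theorem. For positive $d\in\Lambda$, composing predictive probabilities thus gives nonzero polynomials $P,Q$ with $Q(z)m(z+d)=P(z)m(z)$ at all positive $z\in\Lambda$.

Write $z$ in a basis of positive integer circulations and apply Carlson's theorem to each coordinate. The identity then holds on the whole domain. Positive elements generate $\Lambda$, so $m(z+d)/m(z)$ is rational for every $d\in\Lambda$.

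Let $m_0(z)=\prod_{ij}\Gamma(z_{ij})/\prod_i\Gamma(z_{i+})$. For positive $z$ we have $m(z)/m_0(z)=\mathbf E_z[f]$, where $\mathbf E_z$ refers to independent Dirichlet rows with parameters $z$. Apply the Ore–Sato theorem to the shift ratios $h_d$ of $m/m_0$. For generic $z_0$, this gives $\mathbf E_z[f]=CG(z)$ at all positive $z\in z_0+\Lambda$.

Draw $\Theta$ with Dirichlet parameters $z_0$ and run the chain. Let $z_t$ be $z_0$ plus the counts at the $t$th return to $o$. Almost surely $z_t/|z_t|\to\zeta(\Theta)$, so the trajectory determines $\Theta$. By martingale convergence, for each nonnegative $d\in\Lambda$,

$$CG(z_t+d)=\frac{\mathbf E_{z_t}[f\Theta^d]}{\mathbf E_{z_t}[\Theta^d]}\longrightarrow f(\Theta)\quad\text{almost surely}.$$

Hence $h_d(z_t)\to1$ on the event $f(\Theta)>0$, which forces $h_d^{\rm top}=1$. On the other hand,

$$h_d^{\rm top}=e^{\lambda(d)}\prod_k\ell_k^{\,\epsilon_k\ell_k(d)}.$$

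So the $\epsilon_k$ sum to zero in each direction, and $e^\lambda$ is constant on $z_0+\Lambda$. Dropping $e^\lambda$ gives (4) and (b).

For (a), let $d_M=1_M-1_{M_*}$, viewed as a nonnegative circulation. Expanding $\det(\Theta-I)=0$, multiplying by $\Theta^z$ and integrating gives

$$\sum_M\operatorname{sgn}(M)(-1)^{|M\cap M_*|}\,m(z+d_M)=0.$$

Also $(-1)^{|M\cap M_*|}m_0(z+d_M)=m_0(z)\,x^M/\prod_iz_{i+}$. This proves (a) at the positive points of $z_0+\Lambda$. After division by $F(x)$ the identity is rational, so it holds on $V$. ∎

If $\ell_k=\ell_{k'}$ and $a_k\equiv b_{k'}$, the corresponding gamma ratio is rational, and we absorb it into $R$. The directions that remain are *active*. The *exponent* of a direction is

$$\gamma_\ell=\sum_{k:\ \ell_k=\ell}(a_k-b_k),$$

which is zero for inactive directions. Changing the sign of $\ell$ by reflection multiplies $F$ by a $\Lambda$-periodic function. This preserves $\gamma_\ell$ and Lemma 1.

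For a subspace $W\subseteq V$, let $\gamma(W)$ be the sum of $\gamma_\ell$ over the directions that do not vanish identically on $W$.

## B THE GAMMA FACTORS

All statements in this appendix remain true when rows and columns are exchanged.

We repeatedly use the following fact. An $n\times n$ matrix with zero line sums has all cofactors equal, and they are nonzero exactly when its rank is $n-1$. Any nonzero row with sum zero can be completed to such a matrix of rank $n-1$.

### B.1 RESIDUES AND LEADING TERMS

Extend the $\ell_k$ to integer forms on $\mathbf C^{\mathcal B}$. Make a *list* of signed affine forms: the $x_e$ for $e\in\mathcal B$ and the $\ell_k+a_k$ have sign $+1$, and the $\ell_k+b_k$ have sign $-1$. For an affine subspace $\mathcal X\subseteq V$, let $H_{\mathcal X}$ be the product of $\Gamma(\varphi)^{\operatorname{sign}\varphi}$ over the listed forms $\varphi$ that are not constant on $\mathcal X$.

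Let $\mathcal M$ be a nonempty set of transversals whose differences $1_M-1_{M'}$ lie in the linear space $\vec{\mathcal X}$ parallel to $\mathcal X$. We call $(\mathcal M,\mathcal X)$ *solvable* if some nonzero rational function $R$ on $\mathcal X+1_M$ satisfies

$$\sum_{M\in\mathcal M}\operatorname{sgn}(M)\,(RH_{\mathcal X})(x+1_M)=0\qquad(x\in\mathcal X). \tag{5}$$

By Lemma 1(a), the pair consisting of all transversals and $V$ is solvable.

Let $w$ be an integer linear form that is not constant on $\mathcal X$. Assume that every listed form that restricts to $\lambda w+\text{const}$ on $\mathcal X$ has $\lambda\in\{0,\pm1\}$. The *index* of $w+a$ on $\mathcal X$ is

$$\sum_{\varphi\,\equiv\, w+a}\operatorname{sign}\varphi\ -\sum_{\varphi\,\equiv\,-(w+a)}\operatorname{sign}\varphi,$$

where the congruences are between functions on $\mathcal X$.

If $\ell$ is active and not proportional to any $x_e$, then $\ell+a_k$ and $-(\ell+b_k)$ have positive index on $V$ whenever $\ell_k=\ell$. So a positive index is available for either sign of $\ell$.

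**Lemma 2.** *Suppose $(\mathcal M,\mathcal X)$ is solvable and $w+a$ has positive index on $\mathcal X$. Let $\mathcal M'$ be the set of minimizers of $w(1_M)$ in $\mathcal M$. Then $(\mathcal M',\mathcal X')$ is solvable for some hyperplane $\mathcal X'=\mathcal X\cap\{w+a=n\}$ with $n\in\mathbf Z$.*

*Proof.* For $n\in\mathbf Z$, let $\omega(n)$ be the order of vanishing of $RH_{\mathcal X}$ along $\{w+a=n\}$. It is eventually constant as $n\to\pm\infty$, and $\omega(+\infty)-\omega(-\infty)$ equals the index. Hence there is a largest integer $n_0$ at which $\omega$ is minimal.

Let $w_0=\min_{\mathcal M}w(1_M)$ and $\eta=w(x)+w_0+a-n_0$. Multiply (5) by $\eta^{-\omega(n_0)}$ and restrict to $\eta=0$. The terms outside $\mathcal M'$ vanish. In the other terms, $RH_{\mathcal X}$ is replaced by its leading Laurent coefficient, which is a nonzero rational multiple of $H_{\mathcal X'}$. ∎

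For a set $A$ of entries in a square subgrid, let $\Delta_A(x)$ be the determinant of the cell totals of that subgrid, counting only entries in $A$. Let $V_A$ be the space of arrays in $V$ supported on $A$.

**Lemma 3.** *Let $(\mathcal M,\mathcal X)$ be solvable. Suppose $\mathcal M$ consists of the transversals of an $n\times n$ subgrid that lie in $A$, each completed by the same $N-n$ entries, which are constant on $\mathcal X$.*

*(a) $\Delta_A$ vanishes on $\vec{\mathcal X}$.*

*(b) If $V_A\subseteq\vec{\mathcal X}$ and some array in $V_A$ has cell totals of rank $n-1$, then $x_A+\gamma(V_A)\equiv0$ on $\mathcal X$.*

*Proof.* Let $\tilde F$ be $RH_{\mathcal X}$ without its factors $\Gamma(x_e)$, and fix $M_0\in\mathcal M$. An entry that is constant on $\mathcal X$ belongs to all members of $\mathcal M$ or to none. Thus (5) implies the rational identity

$$\sum_{M\in\mathcal M}\operatorname{sgn}(M)\,x^M\,\frac{\tilde F(x+1_M)}{\tilde F(x+1_{M_0})}=0,$$

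where signs and monomials now refer to the subgrid. Put $x=y+tu$ with $y\in\mathcal X$ generic, and let $t\to\infty$. For generic $u\in\vec{\mathcal X}$ the ratios tend to 1, which proves (a).

For (b), take $u$ generic in $V_A$, and let $d_M=1_M-1_{M_0}\in V_A$. Let $\Phi$ be the top part of $R$ restricted to $y+1_{M_0}+V_A$, multiplied by $\prod\ell^{\gamma_\ell}$ over the directions that do not vanish on $V_A$. It is homogeneous of some degree $\kappa\equiv\gamma(V_A)$. The ratios equal

$$1+t^{-1}\partial_{d_M}\log\Phi(u)+O(t^{-2}).$$

Let $D\ne0$ be the common cofactor of $u$. Then $\Delta_A(u)=0$ and $\partial_e\Delta_A(u)=D$ for $e\in A$. Hence $\sum_M\operatorname{sgn}(M)u^Md_M=Du$. By Euler's identity, the coefficient of $t^{n-1}$ is $D(y_A+\kappa)$, and it must vanish. So the affine function $x_A+\gamma(V_A)$ is an integer at generic points of $\mathcal X$, and therefore everywhere on $\mathcal X$. ∎

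Taking $A=\mathcal B$ gives

$$\gamma(V)\equiv0. \tag{6}$$

### B.2 EVERY ACTIVE DIRECTION LIES IN A LINE

**Lemma 4.** *Every active direction equals $\pm x_U$ on $V$, for a subset $U$ of one line.*

*Proof.* Let $\ell$ be active and not proportional to any $x_e$. Choose a transversal $M_0$ minimizing $\ell(1_M)$, and permute the columns to put it on the diagonal. Regard each other entry, in cell $(i,j)$, as an edge $i\to j$ of a strongly connected multigraph $\mathcal G$.

An array $x\in V$ is then a circulation on $\mathcal G$. Its $M_0$-entry in row $i$ is $-x_i$, where $x_i$ is the flow through $i$. Transversals correspond to families of vertex-disjoint cycles. We identify a cycle $C$ with its unit circulation. By minimality, its *weight* $\ell(C)$ is nonnegative.

Let $x^0$ be the sum of all cycles of weight zero, and let $\mathcal G_0$ be the spanning subgraph formed by their edges. Every cycle $C$ of $\mathcal G_0$ has weight zero, because $x^0-C$ is a nonnegative circulation and so has nonnegative weight. The minimizing transversals are therefore those contained in $A=M_0\cup\mathcal G_0$. By Lemmas 2 and 3(a), $\Delta_A$ vanishes on $\ker\ell\subset V$.

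The components $I$ of $\mathcal G_0$ are strongly connected, and $\Delta_A=\pm\prod_I\det L_I$. Here $L_I(x)$ is $\operatorname{diag}(x_i)_{i\in I}$ minus the matrix of flows on the edges of $\mathcal G_0$ within $I$. Fix a component $I$ for which

$$\det L_I=0\quad\text{on }\ker\ell. \tag{7}$$

The matrix $L_I(x^0)$ has zero line sums. By the matrix-tree theorem, its common cofactor $D$ and all its proper principal minors are positive. (An empty minor equals 1.)

*Step 1: $\ell$ counts edges.* Let $U$ be the set of edges outside $\mathcal G_0$ with tail in $I$. It is nonempty, since otherwise $\mathcal G_0=\mathcal G$ and $\ell=0$. For $y\in\ker\ell$, the derivative of $\det L_I(x^0+\varepsilon y)$ at $\varepsilon=0$ is $Dy_U$. By (7), $x_U$ vanishes on $\ker\ell$. Every edge lies on a cycle, so $\ell$ is a positive multiple of $x_U$. We rescale weights so that the weight of a cycle is its number of edges in $U$.

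*Step 2: $U$ lies in a line.* Suppose not. Then two entries of $U$ share neither a row nor a column, and some transversal contains both. So either two vertex-disjoint cycles $C,C'$ have positive weights, or one cycle $C$ has weight $k\ge2$.

In the second case, deleting the edges of $U$ cuts $C$ into $k$ segments, each containing a vertex of $I$. Since $I$ is strongly connected in $\mathcal G_0$, some path in $\mathcal G_0$ joins two different segments and has no interior vertex on $C$. Close this path along $C$ to obtain a cycle $C'$. Its weight lies strictly between $0$ and $k$.

In both cases, $\mathcal H=C\cup C'$ has no cycles other than $C$ and $C'$, so $\mathcal H\cap\mathcal G_0$ is acyclic. The circulation $y=\ell(C')C-\ell(C)C'$ lies in $\ker\ell$ and has $y_i\ne0$ at every vertex of $\mathcal H$. Let $J\neq\emptyset$ be the set of vertices of $\mathcal H$ in $I$. The matrix $L_I(y)$ is supported on $J\times J$, and by acyclicity this block has determinant $\prod_{i\in J}y_i$. Consequently,

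$$\lim_{\varepsilon\to0}\varepsilon^{-|I\setminus J|}\det L_I(y+\varepsilon x^0)=\prod_{i\in J}y_i\cdot\det L_I(x^0)\big|_{I\setminus J}\ne0.$$

This contradicts (7).

Finally, $x_U$ takes the value 1 on a difference of two transversals. It is thus primitive, and $\ell=x_U$. ∎

### B.3 COMPATIBILITY OF DIRECTIONS

A *split* is a partition of a line into nonempty parts $S,\bar S$. Its direction is $x_S=-x_{\bar S}$. It is *local* if one part lies within a cell, and *wide* otherwise. Two splits of the same line *cross* if all four intersections of their parts are nonempty.

On transversals, $x_S$ takes the values 0 and 1. Two forms that agree on $V$ differ by a constant on transversals. Moreover:

> **(W)** If a split is wide and $e$ is an entry outside its line, then $x_S$ takes both values on the transversals through $e$.

Indeed, each part has an entry that shares no line with $e$. Since $N\ge3$, the same conclusion holds if $S$ lies in a cell that shares no line with $e$.

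Also, any one line of an array in $V$ can be an arbitrary vector with sum zero. Together, these facts show that different splits have different directions, except that a subset of a cell defines the same direction in its row and in its column.

**Lemma 5.** *(a) Active splits of the same line do not cross. (b) A wide row split and a wide column split cannot both be active.*

*Proof.* Suppose $x_S,x_{S'}$ are a counterexample. Neither is proportional to an $x_e$. The pair $(x_S,x_{S'})$ takes all four values in $\{0,1\}^2$ on transversals, by crossing in (a) and by (W) in (b). A combination of the two with both coefficients nonzero thus takes at least three values, so it is not the direction of a split.

It follows that fixing $x_S$ makes no new listed form parallel to $x_{S'}$, and leaves the indices of $x_{S'}+a$ unchanged. Applying Lemma 2 twice and then Lemma 3(a), we get

$$\Delta_{\mathcal B\setminus(S\cup S')}=0\quad\text{on }W=\{x\in V:x_S=x_{S'}=0\}. \tag{8}$$

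This holds for either choice of part in each split.

(a) Say the line is a row. Place the values $1,-1,-1,1$ on one entry each of $S\cap S'$, $S\setminus S'$, $S'\setminus S$ and $\bar S\cap\bar S'$, and zero elsewhere in the row. The cell totals of this row are not all zero. Complete it to an array in $W$ whose cell totals have rank $N-1$. After deleting $S\cup S'$ the row sums to 1, so the determinant equals the nonzero common cofactor. This contradicts (8).

(b) Let $S$ lie in row $i$ and $S'$ in column $j$. Cell $(i,j)$ has at most two entries, so we can choose the parts to be disjoint.

For $x\in W$, let $Y$ be the matrix of cell totals without row $i$ and column $j$. Let $p,p'$ be the cell totals of row $i$ and column $j$, and let $u,u'$ be those of $S$ and $S'$. In all four vectors we omit cell $(i,j)$, whose total we call $\sigma$. Adding all other rows to row $i$ and all other columns to column $j$ shows that

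$$\Delta_{\mathcal B\setminus(S\cup S')}(x)=\pm\,u^\top\operatorname{adj}(Y)\,u'.$$

Row $i$ of an array in $W$ is constrained only by $x_S=x_{\bar S}=0$, because both parts of the column split have entries outside that row. Generically, the full vectors of cell totals of $S$ and $\bar S$ are nonzero. They sum to zero and their supports share at most one cell, so they are linearly independent, even after one coordinate is omitted. Hence, for generic $x\in W$, the vectors $u,p$ are independent. Likewise $u',p'$ are independent, and $\sigma\ne0$.

Fix such a row and column. The only constraints on $Y$ are $Y\mathbf 1=-p'$ and $\mathbf 1^\top Y=-p^\top$. So $Y^{-1}$ can be any invertible matrix in the affine space

$$\{J:\ Jp'=-\mathbf 1,\ \ p^\top J=-\mathbf 1^\top\}.$$

Since $\mathbf 1^\top p=\mathbf 1^\top p'=-\sigma\ne0$, this space contains an invertible matrix: send $p'$ to $-\mathbf 1$ and map $\mathbf 1^\perp$ isomorphically onto $p^\perp$.

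The function $u^\top Ju'$ is not constant on this space. Indeed, we may add $\xi\eta^\top$ to $J$, where $p^\top\xi=\eta^\top p'=0$ while $u^\top\xi$ and $\eta^\top u'$ are nonzero. It is therefore nonzero at some invertible $J$, contradicting (8). ∎

### B.4 LINE TOTALS

Let $r_i$ be the sum of the exponents of all splits of row $i$, and define $c_j$ in the same way for column $j$. A local direction contributes to one row and one column. We write $\gamma_e$ for the exponent of $x_e$.

**Lemma 6.** *If $r_i\not\equiv0$ for some $i$, then no wide row split is active and $c_j\equiv0$ for all $j$.*

*Proof.* Let $W_i$ be the space of arrays in $V$ that vanish on row $i$. On $W_i$, any other row can be an arbitrary vector with sum zero, and so can the part of any column outside row $i$. Hence the split directions that vanish on $W_i$ are exactly those of row $i$.

*Step 1: removing row $i$.* Fix $j\ne i$. Let $e'=(i,j)$, and let $e$ be another off-diagonal entry of row $i$. We use Lemma 2 to fix the remaining $N-1$ entries of the row, one at a time.

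Let $e''$ be the next entry to be fixed. A listed form parallel to $x_{e''}$ on the current affine space has a linear part that vanishes on $W_i$. It therefore comes from a split of row $i$, and it restricts to $\pm x_{e''}+\text{const}$. At least three entries of the row are still free, so no other coordinate is parallel to $x_{e''}$.

Each gamma ratio in (4) contributes zero to the total index. So the indices of $x_{e''}+a$ sum to 1 over $a\in\mathbf C/\mathbf Z$. One of them is positive, and Lemma 2 applies.

We reach a solvable pair whose transversals are those through $e$ or $e'$. Call its affine space $\mathcal X$. Let $g$ be the sum of the exponents of the directions that vanish on $\vec{\mathcal X}$. Apply Lemma 3(b), with $A$ the set of entries not yet fixed. Here $x_A=x_e+x_{e'}$, and $\gamma(V_A)\equiv-g$ by (6). Thus

$$x_e+x_{e'}\equiv g\quad\text{on }\mathcal X. \tag{9}$$

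Let $n(a)$ be the index of $x_e+a$ on $\mathcal X$. The contributing forms are $x_e$, $x_{e'}$, and the gamma ratios of row $i$ that are not constant on $\mathcal X$. The exponents of these ratios sum to $r_i-g$. By (9),

$$\sum_an(a)=0,\qquad\sum_an(a)\,a\equiv g+(r_i-g)=r_i\not\equiv0.$$

So some $n(a)$ is positive. Lemma 2 yields a solvable pair $(\mathcal M_{ij},\mathcal X')$, where $\mathcal M_{ij}$ consists of the transversals through $(i,j)$ and $\vec{\mathcal X}'=W_i$.

*Step 2: no wide row split is active.* Suppose a wide split $S,\bar S$ of a row $i_0\ne i$ is active. By Lemma 5(b), every listed direction is then a split of some row. Use Step 1 with $j\notin\{i,i_0\}$, and name the parts so that $(i_0,j)\in\bar S$.

We claim that no other listed direction becomes a nonzero multiple of $x_S$ on $W_i$. This is clear for the splits of rows $i$ and $i_0$. For a third row $i_1$, it suffices to find an array in $W_i$ that vanishes on row $i_1$ and has $x_S\ne0$. If $N\ge4$, balance row $i_0$ with a fourth row. If $N=3$, a wide split separates the two entries of the diagonal cell, and we put $1$ and $-1$ on them.

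Lemmas 2 and 3(a) now apply. They show that the minor without row $i$ and column $j$, with $S$ deleted, vanishes on $W_i\cap\{x_S=0\}$.

To contradict this, fill row $i_0$ as follows. Put $1$ and $-1$ on entries of $S$ in different cells, and call the resulting vector of cell totals $u$. Put $1$ on an entry of $\bar S$ in a column $k\ne j$, and $-1$ on $(i_0,j)$. After deleting $S$, this row of the minor is $\delta_k$. The other $N-2$ rows of the minor are arbitrary vectors with sum $-(u+\delta_k)$. This sum is not a multiple of $\delta_k$, so they can complete $\delta_k$ to a basis. The minor is then nonzero.

Thus an active wide row split can only lie in row $i$. If there were one, no wide column split would be active, and (6) would give $\sum_kr_k\equiv0$. A second row would then have a non-integer total, and the same argument applied to it would exclude the split.

*Step 3: column totals.* Let $n_e(a)$ be the index of $x_e+a$ on $V$. These indices sum to 1. If $n_e(a)>0$, then Lemmas 2 and 3(b) with $A=\mathcal B\setminus\{e\}$ give $a\equiv\gamma_e$. Hence

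$$n_e(a)>0\iff a\equiv\gamma_e,$$

and likewise for $e'$.

Return to Step 1, with any $j\ne i$. Only local splits of row $i$ are active, so $r_i=g+\gamma_e+\gamma_{e'}$. By (9),

$$n(a)=n_e(a)-n_{e'}(-g-a).$$

Since $-g-\gamma_e=\gamma_{e'}-r_i\not\equiv\gamma_{e'}$, we get $n(\gamma_e)>0$. We may therefore choose $\mathcal X'$ so that $x_e\equiv-\gamma_e$ and $x_{e'}\equiv r_i-\gamma_{e'}$ on it.

Apply Lemma 3(b), with $A$ the set of all entries outside row $i$ and column $j$. We have $x_A=x_{e'}$. The active directions that vanish on $V_A$ are those of row $i$ and those of column $j$, so $\gamma(V_A)\equiv-r_i-c_j+\gamma_{e'}$. Adding these gives $c_j\equiv0$.

This holds for all $j\neq i$. Finally, $\sum_jc_j=\gamma(V)\equiv0$ gives $c_i\equiv0$. ∎

**Proposition 2.** *Active splits of a line do not cross, and at least one of the following holds.*

*(R) Every active direction is a split of a row, and all $r_i$ are integers.*

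*(C) Every active direction is a split of a column, and all $c_j$ are integers.*

*Proof.* If some $r_i\not\equiv0$, Lemmas 4 and 6 give (C). If some $c_j\not\equiv0$, their transposes give (R). Otherwise all totals are integers, and Lemma 5(b) gives (R) or (C). Non-crossing is Lemma 5(a). ∎

## C PROOFS OF THE MAIN RESULTS

We use one more elementary fact. In a product of powers of pairwise non-proportional irreducible polynomials, the exponents are determined by the product, as logarithmic differentiation shows. In particular, the product is rational only if all exponents are integers.

**Proof of Theorem 1.** The "if" direction holds because forward and backward distributions are rational. For the converse, let $\mu$ be rational and apply Proposition 2.

*The density in case (R).* Write each active direction using the part of its row that omits the starred entry. It becomes $z_{i,S}=\sum_{j\in S}z_{ij}$ with $S\subseteq[N]$, which is positive on positive circulations. Since the splits do not cross, the sets $S$ in each row are nested or disjoint.

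By Stirling's formula, along the sequences of Lemma 1(b) and for almost every $\Theta$,

$$F(z_t)\sim|z_t|^\kappa\,R^{\rm top}(\zeta(\Theta))\prod_{i,S}(\pi_i\theta_{i,S})^{\gamma_{i,S}}.$$

The degree $\kappa$ is an integer by (6). The limit is finite and nonzero on a set of positive measure, so $\kappa=0$. Each $\pi_i$ is a rational function of $\Theta$ and appears with the integer exponent $r_i$. Hence, almost everywhere,

$$f(\Theta)=\tilde R(\Theta)\prod_i\prod_{S\ne[N]}\theta_{i,S}^{\gamma_{i,S}}$$

with $\tilde R$ rational. Since $f$ is real, comparison with the complex conjugate shows that these exponents are real.

In each row, take the tree formed by these sets and the singletons. Choose the leaf parameters large and congruent to the exponents of the singletons. Then set $\alpha_S=\beta_S+\gamma_{i,S}$ at the other nodes, from the leaves upward. All parameters are positive. By (1), this defines a forward distribution $\tau$ with $d\mu/d\tau$ rational.

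*The density in case (C).* The active directions can now be written as $\sum_{i\in S}z_{ij}$, which equals $\pi_j\theta^*_{j,S}$ at $z=\zeta(\Theta)$. The same argument shows that $f$ is a rational multiple of a forward density evaluated at $\Theta^*$. Time reversal is a rational involution of a connected set, so its Jacobian is rational and has constant sign. The weight $D_o$ is a polynomial. Hence $d\mu/d\tau$ is rational for a backward distribution $\tau$.

*The likelihood.* Let $\mathcal R$ be the ring spanned by the functions $\Theta^d$ with $d\in\Lambda$ nonnegative. For every $v$, we have $D_o=\operatorname{adj}(I-\Theta)_{vo}$. Each monomial of this cofactor consists of a path from $v$ to $o$ together with some cycles. So $\theta_{ov}D_o$ and $\theta_{ov}\theta_{vj}D_o$ lie in $\mathcal R$, and their ratio is $\theta_{vj}$. Every rational function of $\Theta$ is therefore a ratio of elements of $\mathcal R$.

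Write $d\mu/d\tau=Q_1/Q_2$ with $Q_1,Q_2\in\mathcal R$. After multiplying both by $Q_2$, we may assume $Q_2\ge0$. For positive circulations $z$,

$$\int\Theta^zQ_2\,d\mu=\int\Theta^zQ_1\,d\tau>0.$$

By the first part of the proof of Lemma 1, the left side is a rational multiple of $\int\Theta^zd\mu$ and the right side is a rational multiple of $\int\Theta^zd\tau$. After clearing denominators, the resulting identity extends by continuity to nonnegative circulations. Thus $p_\mu/p_\tau$ is rational in the counts for sequences that end in $o$. For any other sequence, append a transition to $o$. Its predictive probability is positive and rational in the counts under both $\mu$ and $\tau$. ∎

**Proof of Corollary 1.** Let $\mu$ have independent rows. Give row 1 the density $\rho$, give row 2 a density proportional to $(\theta_{21}+\theta_{22})^{1/2}$, and make the other rows uniform. Then $\mu$ is rational.

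In the proof of Lemma 1, we may build $G$ from an Ore–Sato function of row 1 alone and the explicit moments (2) of the other rows. The direction $z_{21}+z_{22}$ is then active, and it is a wide row split. This excludes (C), so the density of $\mu$ is a rational multiple of a forward density. Fixing the other rows at generic values proves the claim. ∎

**Proof of Proposition 1.** Substitute $\theta_{ij}=z_{ij}/z_{i+}$, where $z$ is a positive circulation. The backward density becomes a rational function times powers of linear forms. The form $\sum_{i\in S}z_{ij}$ is a wide column split and has a non-integer exponent.

Suppose the density were a rational multiple of $\prod_i\rho_i(\theta_i)$. Fixing all rows of $\Theta$ but one shows that each $\rho_i$ is a product of powers of absolute values of polynomials. Every irreducible polynomial in $z$ with a non-integer exponent would then depend on a single row. But a linear form in one row is constant on the transversals through any given entry of that row. By (W), a wide column split does not have this property. ∎

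**Shared Effects.** Under the same substitution, $\theta_{13}+\theta_{23}$ has numerator $z_{13}z_{2+}+z_{23}z_{1+}$. This quadratic form has rank four, so it is irreducible. By Theorem 1, only linear forms can have non-integer exponents in the density of a rational mixing distribution. This proves the claim made in Section 4.
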